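# The Exact Regret Exponent of Projected Tabular Policy Gradient with Fixed Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projected REINFORCE with the direct parameterization in episodic MDPs of horizon $H\ge2$ with a single start state. The step size $\eta$, the floor on action probabilities and the batch size may be tuned to the number of episodes $K$, but stay fixed during a run. We treat $H$ as a constant and ignore logarithms and polynomial factors in the numbers of states and actions. With no coverage assumption, the best worst-case regret is $K^{(H+1)/(H+2)}$ among tunings with $\eta\le1$, and $K^{\max\{3/4,\,H/(H+1)\}}$ among all tunings. With bounded distribution mismatch and $\eta\le1$ it is $K^{2/3}$. The tuning proposed by Dim and Mansour has linear regret on a fixed MDP of horizon three. Finally, step sizes that grow geometrically from level to level give regret $K^{2/3}$ on every MDP, with a factor exponential in $H$.

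## 1 Introduction

The simplest policy gradient method stores a probability for each state-action pair, estimates the gradient from sampled episodes [Williams 1992], takes a step, and projects. Its only means of exploration is a floor $\rho$ on the action probabilities. A basic question is whether this method has vanishing regret on every Markov Decision Process (MDP), and at what rate.

Our starting point is the work of Dim and Mansour, who bound its regret over $K$ episodes by $\widetilde O(D_\rho K^{5/6})$. The coefficient $D_\rho$ measures how rarely a policy with floor $\rho$ can visit the states of the optimal policy. It is always finite, so the bound formally needs no assumption on the MDP. However, $D_\rho$ can be as large as $\rho^{-(H-1)}$, and their floor is about $K^{-1/6}$. The bound can therefore be vacuous already for $H=2$.

We determine the regret exponent of the same algorithm, with matching upper and lower bounds. A *tuning* is a choice of step size $\eta$, floor $\rho$ and batch size $m$ that is fixed throughout the run. For every constant $H\ge2$, up to logarithms and polynomial factors in $|S|$ and $|A|$, the best worst-case regret is as follows.

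| MDPs | Tunings | Regret |
|---|---|---|
| $D_\rho=O(1)$ | $\eta\le1$ | $K^{2/3}$ |
| $D_\rho=O(\rho^{-\kappa})$, integer $0\le\kappa<H$ | $\eta\le1$ | $K^{(\kappa+2)/(\kappa+3)}$ |
| all | $\eta\le1$ | $K^{(H+1)/(H+2)}$ |
| all | all | $K^{\max\{3/4,\,H/(H+1)\}}$ |

Thus the method does have vanishing regret on every MDP, but the horizon enters the exponent, and no tuning removes it. The range $\eta\le1$ contains the usual smoothness-based step sizes. The lower bounds use two actions and $O(1)$ states, except in the last row, where they use $O(\log K)$ states.

We prove three further results.

- **Approximate monotonicity.** With high probability, no state ever loses more than $\widetilde O(\eta/(m\rho))$ of a value it has attained. This holds even with one episode per update, and however rarely the state is visited. It is the main tool behind the upper bounds, which also control individual iterates.
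- **Linear regret of the original tuning.** With the parameters of Dim and Mansour, the regret is $\Omega(K)$ on one fixed MDP with $H=3$. This is consistent with their theorem, because $D_\rho$ grows with $K$.
- **The role of the shared step size.** If each level's step size exceeds the previous level's by a factor polynomial in $|S|,|A|,H$ and $\log K$, the regret is $\widetilde O(K^{2/3})$ on every MDP. The hidden factor is exponential in $H$.

### 1.1 Related Works

**Regret minimization with optimism:** Exploration bonuses give $\sqrt K$ regret for value iteration [Azar et al. 2017] and for policy optimization [Shani et al. 2020]. Our lower bounds therefore concern the algorithm, and not the learning problem.

**Policy gradient with exact gradients:** Agarwal et al. (2021) and Xiao (2022) bound the iteration complexity of projected policy gradient using the square of a mismatch coefficient. With exact gradients the method improves every state at every step, and large steps behave like policy iteration [Bhandari and Russo 2021, Liu et al. 2024]. Lemma 3.4 is a sampled counterpart of the first fact. Li et al. (2021) give an exponential lower bound for the softmax parameterization. Klein et al. (2024) train the levels in reverse order from exploratory start distributions, which is related in spirit to Section 5.

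**Policy gradient with sampled gradients:** Daskalakis et al. (2020) analyze REINFORCE with an exploration floor in Markov games, under a mismatch condition. Zhang et al. (2021) obtain regret $\widetilde O(K^{5/6})$ for regularized softmax REINFORCE with a fully supported start distribution. Variance-reduced methods need $\widetilde O(\epsilon^{-2})$ episodes under coverage or gradient domination [Agarwal et al. 2023, Cesani et al. 2026]. Papini et al. (2022) obtain monotone improvement of the start value by adapting the batch size. Lattimore (2026) bounds the regret of softmax policy gradient in bandits. To our knowledge, no earlier work gives matching regret bounds for the projected method in MDPs.

**Undirected exploration:** Dann et al. (2022) study when $\epsilon$-greedy exploration is efficient. Hou (2024) obtains a depth-dependent exponent for a variant of EXP3 on trees. Our chains are variants of the standard combination lock, and the starvation of a learner by its parent is familiar from Agarwal et al. (2017).

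**Last iterates:** We borrow the idea of comparing with earlier iterates from Shamir and Zhang (2013), and a self-bounding treatment of the noise from Harvey et al. (2019). Both works concern a fixed convex objective.

## 2 Model

An MDP is $M=(S,s_0,A,P,r)$, with $S$ and $A$ finite and $r(s,a)\in[0,1]$. The states are split into levels $S_0=\{s_0\},S_1,\dots,S_H=\{s_H\}$, and each transition advances one level. An episode is $\tau=(s_0,a_0,r_0,\dots,s_H)$. We write $V^\pi,Q^\pi$ for the value functions and $d^\pi_s$ for the probability that $\pi$ visits $s$. Fix a deterministic optimal policy $\pi^*$, with values $V^*,Q^*$ and occupancy $d^*$.

**Definition 2.1** *If episode $l$ is played with policy $\pi_l$, then $\mathit{Regret}=\sum_{l=1}^K\big(V^*(s_0)-V^{\pi_l}(s_0)\big)$.*

Let $\Pi_\rho$ be the set of policies with $\pi(a|s)\ge\rho$ for all $s,a$. For $\rho>0$ let $D_\rho=\max_{\pi\in\Pi_\rho}\max_{s:d^*_s>0}d^*_s/d^\pi_s$. Every $\pi\in\Pi_\rho$ satisfies

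$$d^\pi_s\ge\rho^hd^*_s\qquad(s\in S_h).\tag{1}$$

Hence $D_\rho\le\rho^{-(H-1)}$ in every MDP.

**The algorithm.** A tuning is $(\eta,\rho,m)$ with $\eta>0$, $0\le\rho\le1/|A|$ and an integer $m\ge1$. The first policy $\pi^1$ is uniform. Phase $t$ plays $m$ episodes $\tau_1,\dots,\tau_m$ with $\pi^t$ and sets

$$\pi^{t+1}=prox_\rho\Big(\pi^t+\frac\eta m\sum_{i=1}^mX(\tau_i)\Big),\qquad X(\tau)_{s,a}=\frac{I(s_h=s,a_h=a)}{\pi^t(a|s)}\sum_{j\ge h}r_j\quad(s\in S_h).$$

Here $prox_\rho$ is the Euclidean projection onto $\Pi_\rho$, and entries of pairs that were not played are zero. The run stops after $K\ge2$ episodes, possibly inside a phase. When $\pi^t(a|s)>0$ we have $\mathbb EX_{s,a}=d^{\pi^t}_sQ^{\pi^t}(s,a)$.

**Notations:** Three quantities govern the dynamics:

$$\alpha=\eta/m,\qquad J=\alpha/\rho,\qquad\sigma_t(s)=\eta\,d^{\pi^t}_s.$$

They are the step size per episode, the largest jump that one unit of return can cause, and the effective step size at $s$. Norms are Euclidean. For a confidence parameter $\delta\in(0,1)$, let $\iota=\ln(2|S||A|HK/\delta)$. For fixed $H$, the notation $\widetilde O$ hides polynomials in $|S|$, $|A|$ and $\iota$, whose degrees may depend on $H$.

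## 3 Upper bounds

In this section $\rho>0$. Each state runs projected gradient ascent on its own $Q$-values, with step sizes $\sigma_t(s)$. The difficulty is that these step sizes are random, can differ by a power of $K$ from one phase to another, and are correlated with the $Q$-values. The usual online regret bound controls only a sum weighted by $\sigma_t(s)$.

### 3.1 Approximating the Gradient

We do not require any single gradient estimate to be accurate. We control only the noise accumulated over intervals of phases.

Fix a state $s$, and write $p_t=\pi^t(\cdot|s)$, $Q_t=Q^{\pi^t}(s,\cdot)$ and $\sigma_t=\sigma_t(s)$. The update at $s$ is $p_{t+1}=prox_\rho(p_t+\sigma_tQ_t+\xi_t)$, where $\xi_t$ has conditional mean zero. Let $a^*=\pi^*(s)$ and $p^*=\rho\vec1+(1-|A|\rho)e_{a^*}$. For an interval $I$ of complete phases starting at $u$, put

$$T_I=J+\sum_{k\in I}\sigma_k,\qquad R_I=J+\max_{k\in I}\|p_k-p_u\|.$$

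With $C_0$ a large absolute constant, define

$$b=C_0|A|^2H^2\iota^2J,\qquad\beta=(36\iota)^Hb.$$

**Lemma 3.1** *With probability at least $1-\delta$, for all $s$ and $I$, with sums over $k\in I$:*

1. *$2\sum\langle\xi_k,p_k-p_u\rangle\le R_I\sqrt{bT_I}$.*
2. *$2\sum\langle\xi_k,p_k-p^*\rangle\le\sqrt{bT_I}$, and $2|\sum\xi_k(a)|\le\sqrt{bT_I}$ for every $a$.*
3. *$\sum\|\xi_k\|^2\le bT_I$.*
4. *$2H\sqrt{|A|}\sum\|p_{k+1}-p_k\|\le bT_I/J$.*

### 3.2 Regret analysis

**Theorem 3.2** *Take any MDP with $H\ge2$ and any tuning with $\rho>0$. With probability at least $1-\delta$, every phase $t>H$ satisfies, with $n_t=\lfloor(t-1)/H\rfloor$,*

$$V^*(s_0)-V^{\pi^t}(s_0)\le|A|H^2\rho+4H\beta+\frac{3|S|}\eta\min\Big\{\frac{D_\rho}{n_t},\ \frac{\rho^{2-H}}{n_t}+|A|^{H-1}\Big\}.$$

*On the same event,*

$$\mathit{Regret}=\widetilde O\Big(m+K\rho+KJ+\min\Big\{\frac{D_\rho}\alpha,\ \frac{\rho^{2-H}}\alpha+\frac K\eta\Big\}\Big).$$

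**Corollary 3.3** *The following bounds hold with probability at least $1-\delta$, and also in expectation.*

*(a) Suppose $D_\rho\le D\rho^{-\kappa}$ for all $\rho$, where $D\ge1$ and $0\le\kappa<H$. Set $\epsilon=K^{-1/(\kappa+3)}$, $m=1$, $\eta=\epsilon^2$ and $\rho=\epsilon/|A|$. The regret is $\widetilde O(DK^{(\kappa+2)/(\kappa+3)})$. In particular, $\kappa=H-1$ gives $\widetilde O(K^{(H+1)/(H+2)})$ on every MDP.*

*(b) Suppose $H\ge3$. Set $\epsilon=K^{-1/(H+1)}$, $m=\lceil\epsilon^{-3}\rceil$, $\eta=1/\epsilon$ and $\rho=\epsilon/|A|$. The regret is $\widetilde O(K^{H/(H+1)})$ on every MDP.*

The gain in (b) comes from the first phase. A large step taken from the uniform policy solves the last level before the earlier levels can cut it off.

Our proof strategy is to show first that progress is essentially never undone.

**Lemma 3.4** *On the event of Lemma 3.1, $V^{\pi^t}(s)\ge V^{\pi^u}(s)-\beta$ for all states $s$ and all phases $u\le t$.*

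This converts a weighted regret bound into a bound on the last iterate, whatever the weights are. Write $\Delta_t(s)=V^*(s)-V^{\pi^t}(s)$.

**Lemma 3.5** *On the same event, let $u<t$ and suppose $L=\sum_{k=u}^{t-1}\sigma_k(s)>0$. Then*

$$\Delta_t(s)\le\sum_{s'}P(s'|s,a^*)\Delta_u(s')+|A|H\rho+4\beta+3/L.$$

Theorem 3.2 follows by giving each level its own interval of phases, starting from the last level.

## 4 Lower bounds

In this section the constants $c,C$, and those in $\gtrsim$ and $\lesssim$, depend only on $H$. We take $K$ large in terms of $H$. All MDPs have two actions and horizon $H$, and regret means expected regret.

**Theorem 4.1** *Fix $H\ge2$. For all $K\ge C$ and every tuning, including $\rho=0$:*

*(a) If $\eta\le1$ and $\kappa\in\{0,\dots,H-1\}$, some MDP with at most $C$ states, and with $D_{\rho'}\le2\rho'^{-\kappa}$ for all $\rho'>0$, forces regret at least $cK^{(\kappa+2)/(\kappa+3)}/\ln K$.*

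*(b) For arbitrary $\eta$, some MDP with at most $C\ln K$ states forces regret at least $cK^{\max\{3/4,\,H/(H+1)\}}/\ln^{3/2}K$.*

The strategy is to show that average regret $\epsilon$ forces $\rho\lesssim\epsilon$ and, unless the batches are very large, $J\lesssim\epsilon$ up to logarithms. Then $\alpha=J\rho$ is at most about $\epsilon^2$, which is too small to learn a state hidden behind several floors.

### 4.1 The cost of the floor

A single decision between rewards $1$ and $0$ gives

$$\mathbb E[\mathit{Regret}]\ge\max\{K\rho,\ \min(m,K)/2\}.\tag{2}$$

A small floor has a cost too, since playing an action at the floor causes a large jump.

**Lemma 4.2** *There is an absolute constant $C_1$ with the following property. If $0<\rho\le1/4$ and $K\ge C_1\max(m,1/\rho)$, some MDP with $O(H)$ states and $D_{\rho'}=1$ for all $\rho'$ forces regret $\gtrsim K\min\{1,J,(m\rho)^{-1/2}\}$.*

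If the floor is so small that these jumps do not occur, mistakes are permanent.

**Lemma 4.3** *If $K\rho\le C_1$, some MDP with $O(H)$ states and $D_{\rho'}\le2$ for all $\rho'$ forces regret $\gtrsim K$.*

### 4.2 Two traps

In the first trap, the early levels turn away from the optimal path before its last states have been learned. Let $\tilde\rho=\rho+J\ln K$.

**Lemma 4.4** *There are constants $\eta_0\ge1$ and $m_0$, and MDPs $M_0,\dots,M_{H-1}$, all depending only on $H$, such that $M_\kappa$ has $D_{\rho'}\le\rho'^{-\kappa}$ for all $\rho'$, and for $\rho>0$:*

*(a) If $\eta\le\eta_0$, the regret on $M_\kappa$ is $\gtrsim\min\{K,1/(\alpha\tilde\rho^{\kappa})\}$.*

*(b) If $H\ge3$, $\eta\ge\eta_0$, $m\ge m_0$ and $\rho\le1/(8H)$, the regret on $M_{H-1}$ is $\gtrsim\min\{K,1/(\alpha\tilde\rho^{H-2})\}$.*

**Corollary 4.5** *For $H=3$ and fixed $\delta$, the tuning in Theorem 3.4 of Dim and Mansour has regret $\Omega(K)$ on the fixed MDP $M_2$.*

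Indeed, that tuning has constant $\eta\le1$, $m=\Theta(K^{2/3}\ln^{1/3}K)$ and $\rho=\Theta(K^{-1/6}\ln^{1/6}K)$. Hence $\tilde\rho=\Theta(\rho)$ and $1/(\alpha\rho^2)=\Theta(K)$.

Lemma 4.2 still allows large $J$, provided that large batches average out the noise. The second trap shows that this fails behind a chain of floors, where batches contain few visits. There the noise keeps the deep states suboptimal, and this keeps the chain closed.

**Lemma 4.6** *Let $H\ge3$ and $n=\lceil C_2\ln K\rceil$, with $C_2$ large in terms of $H$. Suppose that $0<g\le1/\ln K$ and*

$$J\ge40g,\qquad m\rho\ge2n/g^2,\qquad m\rho^{H-1}\le n/g^2.$$

*Then some MDP with $n+O(H)$ states forces regret $\gtrsim gK$.*

## 5 Level-dependent step sizes

The first trap works because a state learns faster than the many states below it. Reversing this order removes the horizon from the exponent.

**Theorem 5.1** *Let $\Gamma=C|S||A|^3H\iota$, with $C$ a large absolute constant. Run the algorithm with $m=1$ and $\rho=K^{-1/3}/|A|$, using step size $\eta_h=K^{-2/3}\Gamma^{h-H}$ at the states of level $h$. On every MDP, with probability at least $1-\delta$, we have $\pi^t(\pi^*(s)|s)\ge1/(2|A|)$ for all $s$ and $t\le K$, and*

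$$\mathit{Regret}\le4|S|\,\Gamma^HK^{2/3}.$$

The optimal action loses probability only through noise and through the regret of later levels. With these step sizes, neither is large enough to push it to the floor.

## 6 Conclusion and limitations

Projected policy gradient with fixed parameters needs no coverage assumption to have vanishing regret. Its best exponent is $1-\Theta(1/H)$, and we determined it exactly for every $H\ge2$.

The results have several limitations.

- The lower bounds concern the algorithm of Section 2, with its uniform initialization and its estimator. They do not cover baselines or parameters that change over time.
- The bounds match in the exponent of $K$ only. Our upper bounds contain a factor $\iota^{O(H)}$, whereas the bound of Dim and Mansour is polynomial in $H$ apart from $D_\rho$.
- Theorem 4.1(b) uses $O(\log K)$ states. It does not exclude a better exponent for large steps together with a factor exponential in $|S|$.
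- We do not claim that the exponent in Theorem 5.1 is optimal.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

N. Agarwal, B. Bullins, and K. Singh. Variance-reduced conservative policy iteration. *ALT*, 2023.

M. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.

L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

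C. Daskalakis, D. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.

T. Dim and Y. Mansour. Regret minimization of tabular policy gradient. Manuscript.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. *MobiHoc*, 2024.

S. Klein, S. Weissmann, and L. Döring. Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. *ICLR*, 2024.

T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

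J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

L. Shani, Y. Efroni, A. Rosenberg, and S. Mannor. Optimistic policy optimization with bandit feedback. *ICML*, 2020.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

J. Zhang, J. Kim, B. O'Donoghue, and S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

## A Proofs for section 3

We use the inequality of Freedman (1975) in the following form. Consider martingale differences bounded by $B$ in absolute value, and fix $V,x>0$. With probability at least $1-e^{-x}$, every partial sum whose predictable variance is at most $V$ is at most $\sqrt{2Vx}+Bx$.

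**Proof:** [Of Lemma 3.1] Fix $s$, a starting phase $u$, numbers $R>0$ and $T\ge J$, and vectors $w_k$ determined before phase $k$.

The vector $X(\tau)_{s,\cdot}$ has at most one nonzero entry, that entry is at most $H/\rho$, and $\mathbb EX_{s,a}^2\le d^{\pi^k}_sH^2/\rho$. Suppose $\|w_k\|\le R$. Then each episode contributes at most $2HJR$ in absolute value to $\langle\xi_k,w_k\rangle$, and the variances in phase $k$ sum to at most $H^2R^2J\sigma_k$. Replace the contributions by zero when $\|w_k\|>R$. For $x\ge1$, Freedman's inequality gives, with probability at least $1-e^{-x}$,

$$\sum_{k\in I}\langle\xi_k,w_k\rangle\le4xHR\sqrt{JT}\tag{3}$$

for all $I$ starting at $u$ with $T_I\le T$ and $\max_{k\in I}\|w_k\|\le R$.

We apply (3) with $T\in\{J,2J,4J,\dots\}$ and three choices of vectors:

- $w_k=\pm e_a$, with $R=1$;
- $w_k=p_k-p^*$, with $R=\sqrt2$;
- $w_k=p_k-p_u$, with $R\in\{J,2J,4J,\dots\}$.

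Since $J\le T_I\le(K+1)J$ and $J\le R_I\le(HK+1)J$, only $O(\iota)$ values of $T$ and of $R$ are needed. A union bound with $x=O(\iota)$ proves items 1 and 2.

Let $y_k=\sigma_kQ_k+\xi_k$, which is a nonnegative vector. By (3), $\sum_{k\in I}y_k(a)=O(H\iota T_I)$. Projection is nonexpansive, so $\|p_{k+1}-p_k\|\le\sum_ay_k(a)$. This proves item 4.

For a single phase, (3) gives $|\xi_k(a)|=O(H\iota\sqrt{J(J+\sigma_k)})$. If $\sigma_k\ge J$, then $\xi_k(a)^2=O(H^2\iota^2J\sigma_k)$. Otherwise $\xi_k(a)^2\le O(H\iota J)\,(y_k(a)+H\sigma_k)$. Summing over $k$ and $a$ proves item 3. □

For a distribution $q$ with all entries at least $\rho$, optimality of the projection gives $\langle p_k+y_k-p_{k+1},q-p_{k+1}\rangle\le0$. Expand this, and use $2\langle\xi_k,p_{k+1}-p_k\rangle\le\|\xi_k\|^2+\|p_{k+1}-p_k\|^2$. We obtain

$$2\sigma_k\langle Q_k,q-p_{k+1}\rangle\le\|q-p_k\|^2-\|q-p_{k+1}\|^2+2\langle\xi_k,p_k-q\rangle+\|\xi_k\|^2.\tag{4}$$

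This inequality places no restriction on $\sigma_k$.

**Proof:** [Of Lemma 3.4] We use backward induction on the level. At level $H$ values never change. Suppose that no value at the next level ever drops by more than $\beta'$. Then at the state $s$ we have $Q_k\ge Q_u-\beta'$ entrywise for all $u\le k$. Write $v_k=V^{\pi^k}(s)=\langle Q_k,p_k\rangle$. For $k\ge u$,

$$\langle Q_k,p_u-p_{k+1}\rangle\ge v_u-v_{k+1}-2\beta'.$$

*Step 1: the average drop is small.* Suppose $v_{k+1}\le v_u$ for all $k\in I=\{u,\dots,t-1\}$. Put $T=T_I$ and $R=\max_{u\le k\le t}\|p_k-p_u\|$. Sum (4) with $q=p_u$ over $k=u,\dots,l$, for any $l\in I$. Items 1 and 3, together with $J\le\sqrt{bT}$, give

$$\|p_{l+1}-p_u\|^2+2\sum_{k=u}^l\sigma_k(v_u-v_{k+1})\le4\beta'T+(R+J)\sqrt{bT}+bT\le\frac{R^2}2+\Big(4\beta'+\frac52b\Big)T.$$

The sum on the left is nonnegative. Maximizing over $l$ therefore gives $R^2\le(8\beta'+5b)T$. Substituting back,

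$$\sum_{k\in I}\sigma_k(v_u-v_{k+1})\le4(\beta'+b)T_I.\tag{5}$$

*Step 2: from the average to the endpoint.* Fix $t$, and set $\bar v=\max_{k\le t}v_k$ and $E=16(\beta'+b)$. Let $u_j$ be the last index $k\le t$ with $v_k\ge\bar v-jE$, and let $L_j=\sum_{k=u_j}^{t-1}\sigma_k$.

Inequality (5) applies with $u=u_j$. Each term with $k\ge u_{j+1}$ has $v_{u_j}-v_{k+1}\ge E$. Hence $L_{j+1}\le(L_j+J)/4$. Since $L_0\le\alpha K\le JK$, we get $L_j\le J$ for $j=\lceil\log_2K\rceil\le2\iota$.

For this $j$, item 4 gives $H\sqrt{|A|}\,\|p_t-p_{u_j}\|\le b$. Therefore

$$v_t\ge v_{u_j}-\beta'-b\ge\bar v-17j(\beta'+b).$$

Thus the quantity $\beta'+b$ grows by a factor of at most $18j\le36\iota$ per level, which proves the lemma. □

**Proof:** [Of Lemma 3.5] If $bJ>1$, then $b\ge H$ and the claim is trivial. Otherwise, sum (4) with $q=p^*$ over $I=\{u,\dots,t-1\}$. Items 2 and 3, and $\sqrt x\le1/4+x$, give

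$$\sum_{k\in I}\sigma_k\langle Q_k,p^*-p_{k+1}\rangle\le\tfrac98+bT_I.\tag{6}$$

The right side is at most $3+bL$. By Lemma 3.4, for $k\in I$,

$$\langle Q_k,p^*\rangle\ge Q_u(a^*)-\beta-|A|H\rho,\qquad\langle Q_k,p_{k+1}\rangle\le v_{k+1}+\beta\le v_t+2\beta.$$

Dividing (6) by $L$ and using $b\le\beta$, we get $Q_u(a^*)-v_t\le|A|H\rho+4\beta+3/L$. The left side equals $\Delta_t(s)-\sum_{s'}P(s'|s,a^*)\Delta_u(s')$. □

**Proof:** [Of Theorem 3.2] Put $t_h=t-hn_t$ for $h<H$, and $t_H=1$. For each $s\in S_h$ with $d^*_s>0$, apply Lemma 3.5 between phases $t_{h+1}$ and $t_h$, and call the corresponding sum of step sizes $L_s$. Multiply by $d^*_s$ and sum over states and levels. The terms involving $\Delta$ telescope, leaving

$$\Delta_t(s_0)\le|A|H^2\rho+4H\beta+3\sum_sd^*_s/L_s.$$

Every interval has at least $n_t$ phases, so $L_s\ge\eta n_td^*_s/D_\rho$. This gives the first term of the minimum.

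For the second term, (1) gives $L_s\ge\eta n_t\rho^{H-2}d^*_s$ at levels $h\le H-2$. The interval of level $H-1$ contains phase 1, whose policy is uniform, so there $L_s\ge\eta|A|^{1-H}d^*_s$.

The first $H$ phases cost at most $mH^2$, and $\sum_{t>H}1/n_t\le H(1+\ln K)$. Since $\beta=\widetilde O(J)$, the regret bound follows. □

**Proof:** [Of Corollary 3.3] In both parts $\alpha=\Theta(\epsilon^2)$ and $\rho,J\le|A|\epsilon$. The bound is $\widetilde O(K\epsilon+D\epsilon^{-\kappa-2})$ in (a) and $\widetilde O(\epsilon^{-3}+K\epsilon+\epsilon^{-H})$ in (b). For the expectation, take $\delta=1/K$. □

## B Proofs for section 4

In every construction an episode collects at most one nonzero reward, so returns lie in $[0,1]$. After its last decision, the episode follows a common path of zero-reward states to level $H$. This padding changes neither the updates nor $D_\rho$. A *leaf* is a state whose actions pay $1$ and $0$. A *pay state* is one whose two actions pay the same amount.

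At a given state, let $p_t$ now denote the probability of one distinguished action, and let $z_t=p_t-\rho$. The update is

$$p_{t+1}=\mathrm{clip}_{[\rho,1-\rho]}(p_t+\zeta_t),\qquad\zeta_t=\frac\alpha2\sum_{i=1}^m\big(X(\tau_i)_{s,1}-X(\tau_i)_{s,2}\big).$$

For $0<p_t<1$, the conditional mean of $\zeta_t$ is $\sigma_t(Q_t(1)-Q_t(2))/2$. For $\rho>0$, each episode contributes at most $J/2$ in absolute value, with second moment at most $\alpha Jd^{\pi^t}_s/2$. Whenever a state has an action called *go*, that action is the distinguished one.

At a leaf, the probability of the paying action starts at $1/2$ and never decreases. Hence each visit raises the value of the leaf by at most $\alpha$.

We also use the Berry–Esseen bound: the distribution function of $\mathrm{Bin}(M,p)$ is within $(Mp(1-p))^{-1/2}$ of that of the Gaussian with the same mean and variance.

**Lemma B.1** *Let $\rho>0$. Fix a state and $\gamma\in(0,1]$, and put $y=6J\ln K/\gamma$. With probability at least $1-K^{-2}$, whenever $Q_k(1)\le Q_k(2)-\gamma$ for all $k\in\{u,\dots,t\}$,*

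$$\sum_{k=u}^t\zeta_k\le y-\frac\gamma4\sum_{k=u}^t\sigma_k\qquad\text{and}\qquad z_{t+1}\le y+\Big(z_u-\frac\gamma4\sum_{k=u}^t\sigma_k\Big)_+.$$

**Proof:** Let $\lambda=\gamma/(2J)$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each episode. In a phase that satisfies the gap condition, the conditional mean of $e^{\lambda\zeta_k}$ is then at most $e^{-\lambda\gamma\sigma_k/4}$.

For each $u$, stop the resulting nonnegative supermartingale when the condition first fails. It ever exceeds $K^3$ with probability at most $K^{-3}$. A union bound over $u$ gives the first claim. The second follows by iterating $z_{k+1}\le(z_k+\zeta_k)_+$. □

**Proof:** [Of Lemma 4.2] Put

$$\mu=m\rho,\qquad g=\tfrac18\min(1,\mu^{-1/2}),\qquad\ell=J\max(1,\sqrt\mu),\qquad W=\max(1,1/\mu).$$

There is one decision. The distinguished action pays $1-g$ and the other pays $1$. The increment $\zeta_t$ has conditional mean $-a$ and conditional variance at most $v$, where $a=\ell/(16W)$ and $v=\ell^2/(2W)$.

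*Reaching the floor.* Start from $0<z\le\ell$. Let $\theta$ be the number of updates until $z=0$, truncated at an arbitrary integer. Let $Z_k$ be the martingale part of the first $k$ increments. Clipping at the top only lowers $z$, so $a(\theta-1)\le z+\max_{k\le\theta}|Z_k|$. Doob's inequality gives $a\,\mathbb E\theta\le a+z+2\sqrt{v\,\mathbb E\theta}$. Hence

$$\mathbb E\theta\le2+2z/a+4v/a^2\le546W.$$

So the floor is reached within $1092W$ phases with probability at least $1/2$.

*A jump.* At $z=0$, let $B\sim\mathrm{Bin}(m,\rho)$ count the plays of the worse action. Then

$$\zeta=\frac J2\Big(\frac{B-\mu}{1-\rho}-gB\Big).$$

Call $B\ge\mu+\frac12\max(1,\sqrt\mu)$ a jump. A jump gives $\zeta\ge\ell/8$.

If $\mu\le1/2$, every $B\ge1$ is a jump and $B=0$ leaves $z=0$. A jump then occurs within $\lceil W\rceil$ phases with probability at least $1-1/e$. If $\mu>1/2$, a jump occurs in the first phase with probability at least an absolute constant. For large $\mu$ this follows from Berry–Esseen. For bounded $\mu$ it follows from $\Pr(B=k)\ge(\mu/k)^ke^{-2\mu}$, where $k\le m$ is the least integer that is a jump.

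*Persistence.* With probability at least $1/2$, a jump is followed by at least $W/16$ phases with $z\ge\min(1,\ell)/16$. For $\mu>1/2$ a single phase suffices. For $\mu\le1/2$ we have $\ell=J$, and there are two cases.

- If the jump ends at $p=1-\rho$, the process stays there until the better action is played. This has probability at most $\mu$ per phase.
- Otherwise $z\ge J/8$. The total downward movement in $\lfloor W/16\rfloor$ updates has mean at most $\eta W/32=J/32$, and Markov's inequality applies.

*Summing.* Let $W'=\lceil1100W\rceil$. Whether or not $z_t\le\ell$, we have shown that

$$z_t+\frac1{W'}\sum_{k=1}^{W'}\mathbb E[z_{t+k}\mid z_t]\gtrsim\min(1,\ell).$$

For large $C_1$ there are $N=\lfloor K/m\rfloor\ge2W'$ complete phases. Summing over $t\le N-W'$ gives $\sum_{t\le N}\mathbb Ez_t\gtrsim N\min(1,\ell)$. The regret is at least $mg$ times this sum, and $g\min(1,\ell)=\frac18\min\{1,J,\mu^{-1/2}\}$. □

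**Proof:** [Of Lemma 4.3] At $s_0$, the action *go* leads to one of $n$ leaves, chosen uniformly. The other action leads to a uniform leaf with probability $1/2$, and otherwise to a pay state of value $3/4$. Thus $V^*(s_0)=1$ and $D_{\rho'}\le2$.

Let $U$ be the mean value of the leaves. While $U\le5/8$, each episode loses at least $1/4$, and the increment at $s_0$ has mean at most $-\eta/32$ in the interior. We show that with constant probability $p$ reaches $\rho$ after phases that all have $U\le5/8$. For this we may imagine the run continued past $K$ episodes, and we may assume $\rho\le1/4$.

Suppose $\eta\ge32$. The variable $\zeta_1+\eta$ is nonnegative with mean at most $31\eta/32$. By Markov's inequality, $\zeta_1\le-\eta/64\le-1/2$ with probability at least $1/63$.

Suppose $\eta<32$. Let $N_0=\lceil C'/\eta\rceil$ and $n\ge8C'$, so that $U\le5/8$ in the first $N_0$ phases. Stop at the first phase with $p_t+\zeta_t\notin(\rho,3/4)$, or at $N_0$. Until then $\zeta_t\ge-2\eta\ge-64$. The stopped process $64.5+\sum\zeta_t$ is therefore a nonnegative supermartingale, with drift at most $-\eta/32$ before stopping. It exits upwards with probability at most $64.5/64.75$, and fails to exit with probability at most $64.5\cdot32/C'$. For a large absolute constant $C'$, it exits downwards with constant probability.

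Once $p=\rho$, the action *go* is never played again with probability at least $(1-\rho)^K\ge e^{-2C_1}$. In that case $p$ stays at $\rho$, and every episode loses at least $1/16$. □

**Proof:** [Of Lemma 4.4] The MDP $M_0$ is a single leaf. Its value is at most $3/4$ for the first $1/(4\alpha)$ episodes, which proves (a) for $\kappa=0$.

For $\kappa\ge1$, let $\gamma=1/(8H)$. The MDP $M_\kappa$ has chain states $c_0=s_0,\dots,c_{\kappa-1}$, with $c_h$ at level $h$. At $c_h$, the action *exit* leads to a pay state of value $e_h=7/8-h\gamma$. The action *go* leads to $c_{h+1}$, or from $c_{\kappa-1}$ to one of $n$ leaves chosen uniformly. The constant $n$ is fixed below. We have $V^*(s_0)=1$, and $D_{\rho'}\le\rho'^{-\kappa}$ by (1). Put

$$f=\min\{1,\ \rho+12J\ln K/\gamma\}\lesssim\tilde\rho.$$

*(b)* Here $\kappa=H-1$. In phase 1 the leaves have value $1/2$. So at each chain state, $\zeta_1/\eta$ is an average of $m$ independent variables in $[-1,1]$ with mean at most $-\gamma2^{-H-1}$. By Chebyshev's inequality we can choose $m_0$ and $\eta_0$, independently of $n$, so that with probability at least $0.9$ all chain states have $p_2=\rho$.

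Call a phase $t\ge2$ *trapped* if $p_t\le2\gamma$ at $c_{H-2}$. In such a phase, $c_{H-2}$ has value at most $e_{H-2}+\gamma/2$. Hence *go* is worse than *exit* by at least $\gamma/2$ at every earlier chain state, and $V^{\pi^t}(s_0)\le7/8$.

By Lemma B.1 with gap $\gamma/2$, these earlier states keep $p_t\le f$ while the phases are trapped, except with probability $HK^{-2}$. Then $\sigma_t(c_{H-2})\le\eta f^{H-2}$. The upward movement at $c_{H-2}$ has mean at most $\sigma_t(c_{H-2})/2$ per phase.

Sum this movement over $\lfloor\gamma/(2\eta f^{H-2})\rfloor$ phases, stopping if the bound on $\sigma_t$ fails. The mean is at most $\gamma/4$, so the sum is at most $\gamma$ with probability at least $3/4$. Since $\rho\le\gamma$, induction shows that the trap persists through these phases. With probability at least $1/2$, each of the first $\min\{K,\gamma/(2\alpha f^{H-2})\}$ episodes therefore loses at least $1/8$.

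*(a)* Now call a phase *trapped* if the mean leaf value is at most $3/4$. Then *go* is worse than *exit* by at least $\gamma$ at every chain state, and $V^{\pi^t}(s_0)\le7/8$.

Work on the event of Lemma B.1 for all chain states. Suppose that phases $1,\dots,t$ are trapped, where $t\le1/(\eta f^\kappa)$. Let $\Lambda_h=\sum_{k\le t}\sigma_k(c_h)$, and let $\Lambda_\kappa$ be the corresponding sum over all the leaves.

At $c_h$ we have $p_k\le f$ once $\sum_{i<k}\sigma_i(c_h)\ge2/\gamma$. The phases before that contribute at most $2/\gamma+\eta$ to $\Lambda_h$. Therefore $\Lambda_{h+1}\le f\Lambda_h+2/\gamma+\eta$. Since $\Lambda_0=\eta t$,

$$\Lambda_\kappa\le\Lambda:=1+H(2/\gamma+\eta_0).$$

Consider the phases in which the cumulative step size of the leaves, including the current phase, is at most $\Lambda$. This condition is determined before the phase starts, so the expected number of leaf visits in these phases is at most $\Lambda/\alpha$. With probability at least $3/4$ there are at most $4\Lambda/\alpha$ such visits. For $n=\lceil16\Lambda\rceil$ they raise the mean leaf value by at most $1/4$, so phase $t+1$ is trapped too.

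By induction, with probability at least $1/2$, each of the first $\min\{K,1/(\alpha f^\kappa)\}$ episodes loses at least $1/8$. □

**Proof:** [Of Lemma 4.6] Put $q=n/(m\rho g^2)\le1/2$, and let $j$ be the least integer with $\rho^j\le q$. The hypotheses give $1\le j\le H-2$. Let $a_0=\frac12\Pr(\mathcal N(0,1)\ge4)$, $a_1=a_0/32$ and $\gamma=a_1g/H$.

*The MDP.* There is a chain $c_0,\dots,c_{j-1}$ as above, with exit values $e_h=1-(h+1)\gamma$. At level $j$ there are two kinds of states.

- There are $n$ *noisy states*. Their distinguished action pays $1-g$ and the other pays $1$.
- There is one *delay state*. Its action *go* leads to a leaf, and its other action pays $1-g$.

Let $\nu$ give probability $1/2$ to the delay state and $1/(2n)$ to each noisy state. The action *go* at $c_{j-1}$ leads to $\nu$. In addition, whichever action is taken at $c_0$, with probability $q$ the episode is diverted along a separate zero-reward path to $\nu$. We have $V^*(s_0)=1$.

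Let $U_t$ be the value of $\nu$ in phase $t$. We show by induction that, with probability at least $1/2$,

$$U_t\le1-a_1g\quad\text{for all }t.\tag{7}$$

This gives $V^{\pi^t}(s_0)\le1-\gamma$ in every phase, and proves the lemma.

*The chain.* Suppose (7) holds in phase $t$. Then *go* is worse than *exit* by at least $\gamma/2$ at every chain state. Each of these states is visited with probability at least $\rho^{j-1}/2\ge q/2$, so $\sigma_t\ge Jn/(2g^2)$. On the event of Lemma B.1, for $C_2$ large,

$$\zeta_t\le\frac Jg\Big(\frac{12H\ln K}{a_1}-\frac{a_1n}{16H}\Big)\le-1.$$

Hence every chain state has $p_{t+1}=\rho$.

*Phases 1 and 2.* The uniform policy has $U_1\le1-g/4$. In phase 1, the delay state is visited with probability at least $q/2$, and its action *go* has value $1/2$. The same calculation gives $p_2=\rho$ there. Thus $U_2\le1-g/4$.

*Later phases.* Each noisy state is visited with probability at least $q/(2n)$ in every phase. From phase 2 on, the chain is at the floor, so this probability is at most $(q+\rho^j)/(2n)\le q/n$. Let $M$ be its number of visits in a phase. Since $\mathbb EM\ge\ln^2K$, the Chernoff bound gives $M\rho\ge1/(4g^2)$ in every phase and $M\rho\le2/g^2$ from phase 2 on. Each of these fails with probability $e^{-\Omega(\ln^2K)}$.

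Given the past and the visit counts, the increments of the noisy states are independent. Each has the form

$$\zeta=\frac\alpha2\Big(\frac{(1-g)B}p-\frac{M-B}{1-p}\Big),\qquad B\sim\mathrm{Bin}(M,p).$$

Its mean is $-a$, where $a=\alpha Mg/2\ge J/(8g)\ge5$. Its distribution function is within $3g$ of a Gaussian one. We draw two conclusions.

- A Gaussian density is at most $1/(4x)$ at distance $x$ from its mean. So for every $p$ we have $\Pr(|\zeta|<1)\le1/(2(a-1))+6g\le1/2$. The next value of $p$ is therefore an endpoint, $\rho$ or $1-\rho$, with probability at least $1/2$.
- Suppose $p$ is an endpoint in a phase $t\ge2$. The standard deviation of $\zeta$ is at least $\frac\alpha4\sqrt{M/\rho}\ge a/3$. Hence $\Pr(\zeta\ge1)\ge2a_0-3g\ge a_0$, and the next value is $1-\rho$ with probability at least $a_0$.

Apply Hoeffding's inequality over the noisy states, with $C_2$ large. Except with probability $K^{-2}$ per phase, at least $n/4$ of them are at an endpoint in each phase $t\ge2$, and at least $a_0n/8$ of them have $p=1-\rho$ in each phase $t\ge3$. Each of the latter loses at least $g/2$. Thus $U_t\le1-a_0g/32$, which is (7).

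A union bound over the first phase in which any of these estimates fails completes the induction. □

**Proof:** [Of Theorem 4.1] Let $\epsilon K$ be the supremum of the regret over the class of MDPs in the statement. We may assume $\epsilon\le K^{-1/(H+2)}$, since otherwise there is nothing to prove. By (2), $\rho\le\epsilon$ and $m\le2\epsilon K$. Lemma 4.3 gives $K\rho>C_1$. Lemma 4.2 then gives

$$\min\{J,(m\rho)^{-1/2}\}\lesssim\epsilon.\tag{8}$$

*(a)* Since $\eta\le1$, we have $J\le1/(m\rho)$. So (8) implies $J\lesssim\epsilon$. Hence $\alpha\lesssim\epsilon^2$ and $\tilde\rho\lesssim\epsilon\ln K$. Lemma 4.4(a) gives $\epsilon K\gtrsim\epsilon^{-\kappa-2}\ln^{-\kappa}K$, and so $\epsilon\gtrsim K^{-1/(\kappa+3)}/\ln K$.

*(b), for $H=2$.* By (a) we may assume $\eta>1$. If $m\gtrsim\epsilon^{-3}$, then $K\gtrsim\epsilon^{-4}$ and we are done. This covers the case $(m\rho)^{-1/2}\lesssim\epsilon$ of (8). So assume $J\lesssim\epsilon$, which gives $\alpha\lesssim\epsilon^2$.

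Divide all rewards of $M_1$ by $\eta$. The policies then evolve as they do on $M_1$ with step size $1$. By Lemma 4.4(a),

$$\epsilon K\gtrsim\min\{K/\eta,\ 1/(\alpha\tilde\rho)\}.$$

If the first term is smaller, then $\eta\gtrsim1/\epsilon$ and again $m=\eta/\alpha\gtrsim\epsilon^{-3}$. Otherwise $\epsilon K\gtrsim\epsilon^{-3}/\ln K$. Both cases give the claim.

*(b), for $H\ge3$.* Take $n$ as in Lemma 4.6, and $g=C_3\epsilon\sqrt n$ with $C_3$ a large constant. For large $K$ we have $g\le1/\ln K$. The conclusion of that lemma would contradict the definition of $\epsilon$, so one of its three displayed hypotheses fails.

- If $m\rho^{H-1}>n/g^2$, then $K\ge m\gtrsim\epsilon^{-H-1}$ and we are done.
- If $m\rho<2n/g^2$, then $(m\rho)^{-1/2}>C_3\epsilon/\sqrt2$, and (8) gives $J\lesssim\epsilon$.
- If $J<40g$, then $J\lesssim\epsilon\sqrt{\ln K}$.

In the last two cases, $\alpha\lesssim\epsilon^2\sqrt{\ln K}$ and $\tilde\rho\lesssim\epsilon\ln^{3/2}K$. If $\eta\le\eta_0$, use Lemma 4.4(a) with $\kappa=H-2$. Otherwise $m=\eta/\alpha\ge m_0$, and Lemma 4.4(b) applies. Either way,

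$$\epsilon K\gtrsim\frac1{\alpha\tilde\rho^{H-2}}\gtrsim\epsilon^{-H}(\ln K)^{-3H/2}.$$

Thus $\epsilon\gtrsim K^{-1/(H+1)}/\ln^{3/2}K$. □

## C Proofs for section 5

**Proof:** [Of Theorem 5.1] We return to the vector notation of Section 3. The proof of Lemma 3.1 treats each state separately, so the lemma holds at level $h$ with $\alpha=\eta_h$. We work on its event. Here $J\le|A|K^{-1/3}/\Gamma$ and $T_I\le2|A|K^{1/3}/\Gamma$. For $C$ large, this gives $\sqrt{bT_I}\le1/(4|A|)$ for every state and interval.

Fix $s\in S_h$. We make two replacements in (6).

- Replacing $p_{k+1}$ by $p_k$ costs at most $bT_I$, by item 4 and $\sigma_k\le J$.
- Replacing $p^*$ by $e_{a^*}$ costs at most $\eta_hK|A|H\rho\le H/\Gamma\le1$.

Hence, for every $t\le K$,

$$\sum_{k\le t}d^{\pi^k}_s\langle Q_k,e_{a^*}-p_k\rangle\le3/\eta_h.\tag{9}$$

Suppose that $p_k(a^*)\ge1/(2|A|)$ at all states for all $k\le t$. This is true for $t=1$. Define

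$$G_h=\sum_{k\le t}\sum_{s\in S_h}d^{\pi^k}_s\Delta_k(s),\qquad F_h=\sum_{k\le t}\sum_{s\in S_h}d^{\pi^k}_s\big(V^*(s)-Q_k(a^*)\big).$$

All terms are nonnegative. We have $V^*(s)-Q_k(a^*)=\sum_{s'}P(s'|s,a^*)\Delta_k(s')$, so the induction hypothesis gives $F_h\le2|A|G_{h+1}$. By (9), $G_h\le F_h+3|S|/\eta_h$. Backward induction from $G_H=0$, using $\eta_{h+1}=\Gamma\eta_h$, yields

$$G_h\le\frac{4|S|}{\eta_h},\qquad\eta_hF_h\le\frac{8|A||S|}\Gamma\le\frac1{4|A|}.$$

The projection maps each coordinate $x$ to $\max(\rho,x-\lambda)$, with a common $\lambda$. This map is nondecreasing and 1-Lipschitz. So for any action $a$, the difference $x_k=p_k(a)-p_k(a^*)$ satisfies $x_1=0$ and

$$x_{k+1}\le\Big(x_k+\sigma_k\big(Q_k(a)-Q_k(a^*)\big)+\xi_k(a)-\xi_k(a^*)\Big)_+.$$

Since $Q_k(a)\le V^*(s)$, the drift over any interval within the first $t$ phases is at most $\eta_hF_h\le1/(4|A|)$. By item 2, the noise over any interval is at most $1/(4|A|)$. Hence $x_{t+1}\le1/(2|A|)$ for every $a$.

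Some action has probability at least $1/|A|$, so $p_{t+1}(a^*)\ge1/(2|A|)$. This completes the induction on $t$. At $t=K$, the regret equals $G_0\le4|S|/\eta_0=4|S|\Gamma^HK^{2/3}$. □
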